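# Splitting Noise as Unbiased Rounding: A Simpler Proof of Deterministic $\ell_1$ Certified Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing with Splitting Noise (**SSN**), due to Levine & Feizi (2021), turns any $[0,1]$-valued function into one that is $1/(2\lambda)$-Lipschitz in the $\ell_1$ norm, however the noise coordinates are correlated. Existing proofs rest on the probability that a randomly shifted grid separates two points. In this work, we give a proof that does not need this probability. The index of the bin containing an input is a monotone, unbiased rounding of the rescaled input, so the theorem follows by averaging one deterministic inequality. The proof has no cases, and its only probability calculation is the mean of one indicator. The same lines prove the quantized theorem behind the deterministic method (**DSSN**), and they recover the earlier certificate for uniform additive noise.

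## 1. Introduction and Related Works

A robustness certificate is a radius around an input within which a classifier's prediction cannot change. Lipschitz bounds supply such radii. If every class score is $c$-Lipschitz and the top score leads by $\gamma$, then no perturbation of norm below $\gamma/(2c)$ changes the winner. Randomized smoothing obtains certificates by averaging an arbitrary base classifier over noisy copies of its input (Lecuyer et al., 2019; Cohen et al., 2019). For the $\ell_1$ norm, one can add independent uniform noise to each coordinate (Lee et al., 2019; Yang et al., 2020).

Levine & Feizi (2021) instead cut each coordinate axis into bins of width $2\lambda$ at a random offset, and show the base classifier only which bins the input occupies. Their main theorem says that the averaged output is $1/(2\lambda)$-Lipschitz whenever each offset is uniform, with *no independence assumption*. On quantized data, one random scalar can therefore drive all of the offsets, and the average can be computed exactly.

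In this work, we reprove that theorem. Earlier proofs ask how often *two* inputs land in different bins. We only ask for the *mean* bin index of *one* input.

Our contributions are the following:

- We prove the SSN theorem for every $\lambda>0$ and every admissible joint distribution, in one paragraph that uses no outside result (Theorem 1).
- We show that the quantized theorem needs no second argument (Corollary 1).
- We obtain from the same proof the certificate for uniform additive noise (Corollary 2) and a version for unbounded base functions (Proposition 1).

### 1.1. Prior Works on Shifted Grids and Rounding

Three lines of work are close to ours:

- **Splitting noise.** The method, Theorem 1 and Corollary 1 are due to Levine & Feizi (2021). We keep their idea of comparing two inputs under the same offsets. Levine & Feizi (2022) condense the original argument and extend it to other metrics. Voráček & Hein (2023) obtain larger $\ell_1$ certificates from the box constraint on images, which we do not pursue here.
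- **Randomly shifted grids.** The probability that a shifted grid separates two points is a standard tool in geometric algorithms (Har-Peled, 2011) and kernel approximation (Rahimi & Recht, 2007). It gives the shortest earlier proof that we know of, recalled in Section 3.
- **Dithered quantization.** It is classical that rounding after a uniform shift is unbiased. Our Equation (4) is this fact, with its usual proof (see Xu & Jacques, 2020, Lemma A.1). That such rounding preserves distances in expectation is also known (Jacques, 2017, Appendix A; Jacques & Cambareri, 2017). Section 4.2 uses subtractive dithering (Schuchman, 1964; Ziv, 1985). We claim none of these identities. Our contribution is to see that unbiasedness and monotonicity suffice for the SSN theorem.

## 2. Notation

Fix $\lambda>0$ and a base classifier $f:\mathbb R^d\to[0,1]$. All functions are taken to be measurable. We write $\mathbf 1_{(\cdot)}$ for an indicator and $\lceil\cdot\rceil$ for the ceiling.

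Given an input $\mathbf x\in[0,1]^d$ and offsets $\mathbf s\in[0,2\lambda]^d$, the $i$-th axis is cut at the points of $s_i+2\lambda\mathbb Z$. The *bin index* of $x_i$ is the integer

$$k_i:=\left\lceil\frac{x_i-s_i}{2\lambda}\right\rceil. \tag{1}$$

SSN clips this bin to $[0,1]$ and returns its midpoint:

$$\tilde x_i:=\frac{\min(2\lambda k_i+s_i,\,1)+\max(2\lambda(k_i-1)+s_i,\,0)}{2}. \tag{2}$$

For a second input $\mathbf x'$, we define $\mathbf k'$ and $\tilde{\mathbf x}'$ using the same $\mathbf s$, and set $\delta:=\mathbf x'-\mathbf x$.

## 3. Prior Work on Splitting Noise for $\ell_1$ Robustness

The earlier proofs go through the separation formula

$$\Pr[k_i\ne k_i']=\min\left(\frac{|\delta_i|}{2\lambda},\,1\right). \tag{3}$$

A union bound then controls $\Pr[\tilde{\mathbf x}\ne\tilde{\mathbf x}']$, and this probability bounds the change in the average of $f$.

The work lies in (3). Perturbations of size at least $2\lambda$ are first set aside. For smaller ones, the offsets that put a cut between $x_i$ and $x_i'$ form an arc modulo $2\lambda$, which may wrap around the ends of $[0,2\lambda]$. Levine & Feizi (2021) treat this with two cases, each having two sub-cases, and repeat the analysis for quantized data. The main text of Levine & Feizi (2022) explains (3) with a figure. The textbook proof is shorter than the case analysis. It moves the range of the offset to start at one of the two points, using the periodicity of the grid and the invariance of the uniform distribution under shifts modulo $2\lambda$.

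Nothing in this section is used in the proofs below.

## 4. Our Proposed Proof

**Theorem 1** (Levine & Feizi, 2021, Theorem 2, General Case). *Let $\mathbf s\in[0,2\lambda]^d$ be a random vector in which each $s_i$ is uniform on $[0,2\lambda]$, with arbitrary dependence between coordinates. Put $p(\mathbf x):=\mathbb E[f(\tilde{\mathbf x})]$. For all $\mathbf x,\mathbf x'\in[0,1]^d$,*

$$|p(\mathbf x)-p(\mathbf x')|\le\frac{\|\mathbf x-\mathbf x'\|_1}{2\lambda}.$$

The idea is that the output of $f$ moves no further than the bin indices do, and the bin indices are linear in the input on average.

*Proof.* Write $x_i=2\lambda n+r$ with $n\in\mathbb Z$ and $0<r\le2\lambda$. Since $(r-s_i)/(2\lambda)\in(-1,1]$, we have $k_i=n+\mathbf 1_{s_i<r}$, so

$$\mathbb E[k_i]=n+\frac{r}{2\lambda}=\frac{x_i}{2\lambda}. \tag{4}$$

For every $\mathbf s$,

$$|f(\tilde{\mathbf x})-f(\tilde{\mathbf x}')|\le\sum_i|k_i-k_i'|, \tag{5}$$

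because the left side is at most $1$, and it vanishes when the nonnegative integer on the right does. The ceiling is monotone, so $k_i-k_i'$ does not change sign as $\mathbf s$ varies. Averaging (5) therefore gives

$$|p(\mathbf x)-p(\mathbf x')|\le\sum_i\mathbb E|k_i-k_i'|=\sum_i\big|\mathbb E[k_i]-\mathbb E[k_i']\big|=\frac{\|\mathbf x-\mathbf x'\|_1}{2\lambda}.\qquad\square$$

Independence plays no role because expectation is linear. The proof also uses very little of the setting:

- **(a)** From the distribution of $\mathbf s$, it uses only that $\Pr[s_i<r]=r/(2\lambda)$ at the remainders $r$ of the inputs.
- **(b)** From (2), it uses only that $\tilde{\mathbf x}$ is determined by $(\mathbf k,\mathbf s)$. It does not need $\mathbf x$ to lie in $[0,1]^d$.

By (b), it also covers the variant in which $f$ sees both endpoints of each bin (Levine & Feizi, 2022, Theorem 1).

The separately stated $\lambda\ge0.5$ form of the theorem is a special case. For such $\lambda$, outside the null event $s_i=2\lambda$, we have $k_i=\mathbf 1_{x_i>s_i}$, and (2) becomes $(\min(s_i,1)+\mathbf 1_{x_i>s_i})/2$.

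### 4.1. Deterministic SSN (DSSN)

Let $q$ and $m:=2\lambda q$ be positive integers, and let $H:=\{(j+\tfrac12)/q: j=0,\dots,m-1\}$.

**Corollary 1** (Levine & Feizi, 2021, Corollary 1, General Case). *Suppose instead that each $s_i$ is uniform on $H$, again with arbitrary dependence. Then the bound of Theorem 1 holds for all $\mathbf x,\mathbf x'\in\{0,1/q,\dots,1\}^d$.*

*Proof.* Each remainder $r$ is now a multiple of $1/q$, so exactly $qr$ of the $2\lambda q$ points of $H$ lie below it. Hence (a) holds, and the proof of Theorem 1 applies unchanged. $\square$

DSSN fixes $\mathbf v\in\{0,1/q,\dots,(m-1)/q\}^d$, draws one uniform $b\in H$, and sets $s_i:=(b+v_i)\bmod2\lambda$. Each map $b\mapsto s_i$ permutes $H$, so Corollary 1 applies. The value $p(\mathbf x)$ is then an average of $m$ evaluations of $f$.

### 4.2. Relationship to Uniform Additive Smoothing

Levine & Feizi (2021) prove the additive certificate separately, from the volume of the intersection of two cubes. It also follows from the proof above.

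**Corollary 2** (Lee et al., 2019, in the form given by Levine & Feizi, 2021). *If $\epsilon$ is uniform on the cube $[-\lambda,\lambda]^d$, then $\mathbf x\mapsto\mathbb E[f(\mathbf x+\epsilon)]$ is $1/(2\lambda)$-Lipschitz in $\ell_1$.*

*Proof.* Take the $s_i$ independent and uniform on $[0,2\lambda]$, and let $z_i:=2\lambda k_i+s_i-\lambda$ be the midpoint of the *unclipped* bin. With $r$ as before,

$$z_i-x_i+\lambda=s_i-r+2\lambda\,\mathbf 1_{s_i<r}.$$

As a function of $s_i$, the right side translates $[r,2\lambda]$ onto $[0,2\lambda-r]$ and $[0,r)$ onto $[2\lambda-r,2\lambda)$. It is therefore uniform on $[0,2\lambda]$, and $\mathbf z$ is distributed as $\mathbf x+\epsilon$. Since $\mathbf z$ is determined by $(\mathbf k,\mathbf s)$, observation (b) finishes the proof. $\square$

### 4.3. General Case, including Unbounded Base Functions

The range of $f$ entered only through (5), so a bound on its change between neighboring bins is enough. Let $\mathbf e_i$ be the $i$-th standard basis vector.

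**Proposition 1.** *Let $\mathbf s$ be as in Theorem 1. Suppose that $F:\mathbb Z^d\times[0,2\lambda]^d\to\mathbb R$ satisfies $\mathbb E|F(\mathbf 0,\mathbf s)|<\infty$ and $|F(\mathbf j+\mathbf e_i,\mathbf s)-F(\mathbf j,\mathbf s)|\le1$ for all $\mathbf j$, $i$ and $\mathbf s$. Then $\mathbf x\mapsto\mathbb E[F(\mathbf k,\mathbf s)]$ is $1/(2\lambda)$-Lipschitz in $\ell_1$ on $\mathbb R^d$.*

*Proof.* Summing along a shortest lattice path gives $|F(\mathbf j,\mathbf s)-F(\mathbf j',\mathbf s)|\le\|\mathbf j-\mathbf j'\|_1$. For fixed $\mathbf x$ the vector $\mathbf k$ is bounded, so $F(\mathbf k,\mathbf s)$ is integrable. Now use this inequality in place of (5). $\square$

For any given pair of inputs, $F(\mathbf j,\mathbf s)=\sum_i\operatorname{sign}(\delta_i)\,j_i$ attains the bound, by (4).

## 5. Comparison of the Proofs

Table 1 compares our proof with the original one and with its shortest earlier form, from Section 3.

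| | Levine & Feizi (2021) | With the textbook grid lemma | **This work** |
|---|---|---|---|
| Event analyzed | a cut separates two inputs | a cut separates two inputs | $s_i<r$, for one input |
| Large perturbations | separate case | separate case | no separate case |
| Wrap-around modulo $2\lambda$ | four sub-cases | periodicity and shift invariance | does not arise |
| From one coordinate to $p$ | union bound, then conditioning | union bound, then coupling bound | average (5), using monotonicity |
| Quantized data | case analysis repeated | discrete version of the lemma | same proof |

*Table 1. What each proof of the general theorem requires.*

Inequality (5) is a pointwise counterpart of the union bound and the coupling bound together, so that part of the argument is merged into one step. The main saving is the removal of (3), the only substantial lemma in the earlier proofs. The indicator $\mathbf 1_{k_i\ne k_i'}$ has an expectation that must be worked out for the pair of inputs. The difference $k_i-k_i'$ has an expectation that splits into one term for each input, so the position of the pair relative to the grid never has to be examined.

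## 6. Conclusion

We have shown that the $\ell_1$ guarantee for splitting noise follows from three properties of the bin index: it is an integer, it is monotone in the input, and its mean is $x_i/(2\lambda)$. One argument covers all noise levels, all couplings of the offsets, and both continuous and quantized data. The method and its certified radii are unchanged.

## References

Cohen, J., Rosenfeld, E., and Kolter, Z. Certified adversarial robustness via randomized smoothing. In *ICML*, 2019.

Har-Peled, S. *Geometric Approximation Algorithms*, chapter "Random Partition via Shifting". American Mathematical Society, 2011.

Jacques, L. Small width, low distortions: Quantized random embeddings of low-complexity sets. *IEEE Transactions on Information Theory*, 2017. arXiv:1504.06170.

Jacques, L. and Cambareri, V. Time for dithering: Fast and quantized random embeddings via the restricted isometry property. *Information and Inference*, 2017. arXiv:1607.00816.

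Lecuyer, M., Atlidakis, V., Geambasu, R., Hsu, D., and Jana, S. Certified robustness to adversarial examples with differential privacy. In *IEEE Symposium on Security and Privacy*, 2019.

Lee, G.-H., Yuan, Y., Chang, S., and Jaakkola, T. Tight certificates of adversarial robustness for randomly smoothed classifiers. In *NeurIPS*, 2019.

Levine, A. and Feizi, S. Improved, deterministic smoothing for $\ell_1$ certified robustness. In *ICML*, 2021. arXiv:2103.10834.

Levine, A. and Feizi, S. Provable adversarial robustness for fractional $\ell_p$ threat models. In *AISTATS*, 2022. arXiv:2203.08945.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. In *NeurIPS*, 2007.

Schuchman, L. Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 1964.

Voráček, V. and Hein, M. Improving $\ell_1$-certified robustness via randomized smoothing by leveraging box constraints. In *ICML*, 2023.

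Xu, C. and Jacques, L. Quantized compressive sensing with RIP matrices: The benefit of dithering. *Information and Inference*, 2020. arXiv:1801.05870.

Yang, G., Duan, T., Hu, J. E., Salman, H., Razenshteyn, I., and Li, J. Randomized smoothing of all shapes and sizes. In *ICML*, 2020.

Ziv, J. On universal quantization. *IEEE Transactions on Information Theory*, 1985.
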